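\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title[A One-Point Proof of Accelerated Decentralized Convergence]{A One-Point Proof of Accelerated Convergence for Decentralized Optimization with Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note, we give a short proof of the convergence theorem for ESDACD, the accelerated decentralized algorithm of Hendrikx, Bach and Massouli\'e. The algorithm, the hypotheses and the rate are unchanged. We write the progress of one iteration as an inequality between two quadratic functions that have the same gradient. It is then enough to check it at a single point, and at a suitable point the current objective value lies between the two sides. No square is expanded or completed, and the minimizer only appears in the last line. We also bound the execution time of the algorithm in a few lines, with the constant $4.33$ in place of $14$. Together, the two results recover the time complexity $O((\tau_{\max}+\Delta_{\max})\sqrt{\kappa/\gamma}\,\ln(\epsilon^{-1}))$ on homogeneous networks.
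\end{abstract}

\maketitle

\section{Introduction}

When data are spread over a network of $n$ machines, learning a model often amounts to minimizing a sum $\sum_{i=1}^n f_i$ of which each machine knows one term. For smooth and strongly convex terms, the SSDA algorithm of \citet{scaman2017} does so at an accelerated rate, but it works in synchronous rounds. \citet{hendrikx2018} showed that the same speed can be reached with exchanges between random pairs of neighbors, as in randomized gossip \citep{boyd2006}. Their algorithm, ESDACD, is an accelerated coordinate descent on a dual problem. Their main result, Theorem~1 in their paper, gives its linear rate of convergence.

The original proof adapts that of \citet{nesterov2017} to a semi-norm, a device also used by \citet{gower2018}. It analyzes a more general method with five sequences of coefficients, and then solves their recursions. Other analyses of accelerated coordinate descent are available. \citet{lee2013} and \citet{lu2015} randomize the estimate sequences of \citet{nesterov2004}, and compute the minimum value of each new quadratic model. \citet{allenzhu2016} and \citet{hanzely2019} couple a gradient step with a mirror step. \citet{siegel2019} discretizes a damped dynamics, and \citet{even2021} apply stochastic calculus to a continuous-time variant. The simplest route we know keeps the coefficients constant and shows directly that a Lyapunov function contracts, as \citet{omiya2026} do for random subspace methods. It expands the squared distance to the minimizer, and then bounds and recombines the resulting terms.

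In this note, we show that this computation can be skipped. If the minimizer is replaced by a free variable $u$, the two sides of the one-step inequality differ by a constant, so we may choose $u$ as we please. We choose the position of the momentum iterate just before its gradient step. There, one side is at most the current objective value by smoothness, and the other is at least that value by convexity.

The objects in this argument are classical. The Lyapunov function and the coupling between the iterates are those of the proofs above. Averaging quadratics with a common Hessian is the idea behind estimate sequences \citep[see also][]{drusvyatskiy2018}, and their link with Lyapunov functions is described by \citet{daspremont2021}. The closest earlier arguments are those of \citet{lee2013} and \citet{omiya2026}. Our contribution is the comparison at one point, which we have not seen elsewhere.

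Section~\ref{sec:algorithm} contains the whole proof of the convergence theorem. Section~\ref{sec:performances}, on which that proof does not depend, converts the rate into an execution time.

\section{Model}

The network is a connected graph with $n\geq 2$ nodes and $E$ edges. Node $i$ holds a function $f_i:\RR^d\to\RR$ that is $L_i$-smooth and $\sigma_i$-strongly convex, with $\sigma_i>0$. We write $L_{\max}=\max_i L_i$, $\sigma_{\min}=\min_i\sigma_i$ and $\kappa=L_{\max}/\sigma_{\min}$. Matrices carry the Frobenius inner product and norm.

The only outside result that we use is the duality between smoothness and strong convexity \citep[Chapter~X, Section~4.2]{hiriart1993}. It states that the conjugate $f_i^*(a)=\max_z\{\langle a,z\rangle-f_i(z)\}$ is differentiable and that, for all $a,b\in\RR^d$,
\begin{equation}
\label{eq:conjugate}
\frac{\|b\|^2}{2L_i}\;\leq\; f_i^*(a+b)-f_i^*(a)-\langle\nabla f_i^*(a),b\rangle\;\leq\;\frac{\|b\|^2}{2\sigma_i}.
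\end{equation}
Each edge has a fixed communication delay, at most $\tau_{\max}$, and each node has a fixed computation time, at most $\Delta_{\max}$.

\section{Algorithm}
\label{sec:algorithm}

We first recall the dual problem and derive its regularity. We then state the algorithm and prove its rate.

\subsection{Dual problem}

Let $e_i\in\RR^n$ and $e_{ij}\in\RR^E$ be the basis vectors of node $i$ and of edge $(i,j)$. Given weights $\mu_{ij}\neq0$, define $A\in\RR^{n\times E}$ by $Ae_{ij}=\mu_{ij}(e_i-e_j)$. ESDACD minimizes the dual objective
\[
D(u)=\sum_{i=1}^n f_i^*\big((Au)_i\big),\qquad u\in\RR^{E\times d},
\]
where $(Au)_i$ is row $i$ of $Au$. This is the function $F_A^*$ of \citet{hendrikx2018}. Let $P=A^+A$ be the orthogonal projector onto the range of $A^T$, and let $\|u\|_P^2=\langle u,Pu\rangle$. By the chain rule, the columns of $\nabla D$ lie in this range, so $P\nabla D=\nabla D$.

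We sum~\eqref{eq:conjugate} over the nodes, with $a=(Ay)_i$ and $b=(Ah)_i$. If $\lambda^+_{\min}$ is the smallest nonzero eigenvalue of $A^TA$, then $\|Ah\|^2\geq\lambda^+_{\min}\|h\|_P^2$, and the lower bound gives
\begin{equation}
\label{eq:lower}
D(y+h)\geq D(y)+\langle\nabla D(y),h\rangle+\frac{\sigma_A}{2}\|h\|_P^2\qquad\text{for all }y,h,
\end{equation}
with $\sigma_A=\lambda^+_{\min}/L_{\max}$. In this section, $\sigma_A$ may be any positive constant for which~\eqref{eq:lower} holds. Since $D(u)=D(Pu)$, this inequality also shows that $D$ has a minimizer.

If $h$ vanishes outside row $(i,j)$, then $Ah$ vanishes outside rows $i$ and $j$, which both have norm $|\mu_{ij}|\,\|h\|$. For such $h$, we therefore have
\begin{equation}
\label{eq:upper}
D(y+h)\leq D(y)+\langle\nabla D(y),h\rangle+\frac{M_{ij}}{2}\|h\|^2
\qquad\text{and}\qquad \|h\|_P^2=R_{ij}\|h\|^2,
\end{equation}
where $M_{ij}=\mu_{ij}^2(\sigma_i^{-1}+\sigma_j^{-1})$ and $R_{ij}=e_{ij}^TPe_{ij}$.

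\subsection{Formal algorithm and rate}

Edges are drawn independently, with probabilities $p_{ij}>0$. Take any $S>0$ such that $S^2\geq M_{ij}R_{ij}/p_{ij}^2$ for all edges, and set
\[
\theta=\frac{\sqrt{\sigma_A}}{S},\qquad
\delta=\theta\,\frac{1-\theta}{1+\theta},\qquad
\eta_{ij}=\frac{1}{1+\theta}\left(\frac{1}{M_{ij}}+\frac{1}{p_{ij}S^2}\right).
\]
The condition on $S$ then reads
\begin{equation}
\label{eq:theta}
\frac{\theta^2R_{ij}}{\sigma_Ap_{ij}^2}\leq\frac{1}{M_{ij}}\qquad\text{for all edges }(i,j).
\end{equation}
It forces $\theta\leq1$. Indeed, \eqref{eq:lower} and~\eqref{eq:upper} give $\sigma_AR_{ij}\leq M_{ij}$, so $\theta R_{ij}\leq p_{ij}$ by~\eqref{eq:theta}. Summing over the edges yields $\theta\operatorname{rank}(P)\leq1$.

\begin{algorithm}[ht]
\caption{ESDACD \citep[Algorithm~1]{hendrikx2018}}
\label{algo}
\begin{algorithmic}
\STATE $y_0=v_0=0$
\FOR{$t=0,1,2,\dots$}
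\STATE Draw an edge $(i,j)$ from $p$, and let $g_t=e_{ij}e_{ij}^T\nabla D(y_t)$
\STATE $y_{t+1}=(1-\delta)y_t+\delta v_t-\eta_{ij}\,g_t$
\STATE $v_{t+1}=(1-\theta)v_t+\theta y_t-\frac{\theta}{\sigma_Ap_{ij}}\,g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:rate}
Let $x^*$ minimize $D$. For the iterates of Algorithm~\ref{algo}, set $x_t=(1+\theta)y_t-\theta v_t$ and $r_t=\|v_t-x^*\|_P$. Then, for all $t\geq0$,
\[
2\big(\EE[D(x_t)]-D(x^*)\big)+\sigma_A\EE[r_t^2]\leq C(1-\theta)^t,
\qquad C=\sigma_Ar_0^2+2\big(D(x_0)-D(x^*)\big).
\]
\end{theorem}

The smallest $S$ gives $\theta^2=\min_{ij}\sigma_Ap_{ij}^2/(M_{ij}R_{ij})$, which is exactly the rate in Theorem~1 of \citet{hendrikx2018}. Our statement corrects two slips in the printed one. First, the printed $C$ has $r_0^2$ in place of $\sigma_Ar_0^2$. That version follows from ours when $\sigma_A\leq1$ or $r_0=0$, and it is false at $t=0$ otherwise. Second, the relation $\theta=\sqrt{\sigma_A}/S$ is imposed only in their proof, and it cannot be dropped. Appendix~\ref{app:example} illustrates both points.

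\begin{proof}
Fix $t$, let $\EE_t$ denote the average over the edge $(i,j)$ drawn at step $t$ given the earlier ones, and put $w=(1-\theta)v_t+\theta y_t$. Substituting the definitions gives
\begin{equation}
\label{eq:iteration}
x_{t+1}=y_t-\frac{g_t}{M_{ij}},\qquad
v_{t+1}=w-\frac{\theta g_t}{\sigma_Ap_{ij}},\qquad
y_t=(1-\theta)x_t+\theta w,
\end{equation}
where the first identity uses $(1+\theta)\delta=\theta(1-\theta)$ and $\theta^2/\sigma_A=1/S^2$. Let $\ell(u)=D(y_t)+\langle\nabla D(y_t),u-y_t\rangle$ be the tangent to $D$ at $y_t$, and define
\[
\phi_t(u)=D(x_t)+\frac{\sigma_A}{2}\|u-v_t\|_P^2,\qquad
q(u)=\ell(u)+\frac{\sigma_A}{2}\|u-y_t\|_P^2 .
\]
By~\eqref{eq:lower}, $\ell\leq q\leq D$. We claim that
\begin{equation}
\label{eq:claim}
\EE_t[\phi_{t+1}(u)]\leq(1-\theta)\phi_t(u)+\theta q(u)\qquad\text{for all }u.
\end{equation}

Since $\EE_t[g_t/p_{ij}]=\nabla D(y_t)=P\nabla D(y_t)$, both sides have the gradient $\sigma_AP(u-w)+\theta\nabla D(y_t)$. They thus differ by a constant, and \emph{it suffices to check~\eqref{eq:claim} at $u=w$}. At this point, $D(y_t)$ lies between them. On the left, whichever edge is drawn, \eqref{eq:upper} and~\eqref{eq:theta} applied to the two steps in~\eqref{eq:iteration} give
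\[
\phi_{t+1}(w)\leq D(y_t)-\frac{\|g_t\|^2}{2M_{ij}}+\frac{\theta^2R_{ij}\|g_t\|^2}{2\sigma_Ap_{ij}^2}\leq D(y_t).
\]
On the right, $\phi_t(w)\geq D(x_t)\geq\ell(x_t)$ and $\ell$ is affine, so
\[
(1-\theta)\phi_t(w)+\theta q(w)\geq(1-\theta)\ell(x_t)+\theta\ell(w)=\ell(y_t)=D(y_t).
\]
This proves~\eqref{eq:claim}.

As $q\leq D$, it follows that $\EE_t[\phi_{t+1}(u)-D(u)]\leq(1-\theta)(\phi_t(u)-D(u))$. Taking expectations, iterating, and setting $u=x^*$ proves the theorem.
\end{proof}

The proof uses the same facts about $D$ as earlier ones. For instance, the bound $\phi_{t+1}(w)\leq D(y_t)$ is the usual sufficient decrease condition \citep[Section~6]{siegel2019}. The saving lies in how these facts are joined. The direct Lyapunov proof works at $u=x^*$. It must expand $\|v_{t+1}-x^*\|_P^2$, bound $\|w-x^*\|_P^2$ by convexity of the squared norm, split the cross term $\langle\nabla D(y_t),w-x^*\rangle$ in two, and cancel the multiples of $\|y_t-x^*\|_P^2$ that appear. The estimate sequence proof needs instead a closed formula for the minimum of an average of quadratics \citep[Lemma~3]{lee2013}. Here, one comparison of gradients replaces these steps, and at $u=w$ there is no cross term.

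\subsection{Local execution}
\label{sec:schedule}

In the implementation of \citet{hendrikx2018}, node $i$ stores row $i$ of $Ay_t$ and of $Av_t$, and the sequence of edges is known to all nodes through a shared seed. The term $Ag_t$ involves only the two ends of the drawn edge. Any other node merely applies a fixed linear map to its two vectors, which it can postpone. An update can therefore start as soon as both of its nodes are free.

Let $T_i(k)$ be the time at which node $i$ completes its share of the first $k$ updates, with $T_i(0)=0$, and let $T_{\max}(k)=\max_iT_i(k)$. If the next edge is $(i,j)$, then
\begin{equation}
\label{eq:clock}
T_i(k+1),\ T_j(k+1)\;\leq\;\max\big(T_i(k),T_j(k)\big)+\tau,
\end{equation}
and the other times are unchanged. Here $\tau=\tau_{\max}+\Delta_{\max}$, or $\tau=\tau_{\max}$ if only communications are counted.

\section{Performances}
\label{sec:performances}

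\subsection{Homogeneous networks}

The two corollaries below use the network assumptions of \citet{hendrikx2018}. In both, we take $\mu_{ij}=1$, $\sigma_A=\lambda^+_{\min}/L_{\max}$ and the smallest $S$. Then $AA^T$ is the Laplacian of the graph, with spectral gap $\gamma=\lambda^+_{\min}/\lambda_{\max}(AA^T)$. We write $p_{\min},p_{\max}$ for the extreme edge probabilities and $d_{\min},d_{\max}$ for the extreme degrees. The constants $c_1$ and $c_2$ are meant not to depend on $n$.

\begin{assumption}
\label{ass:regular}
$p_{\max}\leq c_1p_{\min}$ and $d_{\max}\leq c_1d_{\min}$.
\end{assumption}

\begin{assumption}
\label{ass:resistance}
$R_{ij}\leq c_2\,n/E$ for every edge $(i,j)$.
\end{assumption}

\subsection{Time per iteration}

Let $p_i$ be the probability that the drawn edge contains node $i$, and let $\bar p=\max_ip_i$. The next result needs neither assumption.

\begin{theorem}
\label{thm:time}
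For all $k\geq0$,
\[
\EE[T_{\max}(k)]\leq\tau\left(\frac{3}{\ln2}\,\bar p\,k+\log_2n\right).
\]
\end{theorem}

Appendix~\ref{app:time} contains the proof. In the long run, an iteration thus costs at most $4.33\,\bar p\,\tau$ on average. Theorem~2 of \citet{hendrikx2018} gives this with a constant below $14$, through path counts, generating functions and binomial tail bounds. Their bound must also be read for large $k$: on a ring with equal delays and uniform sampling, $T_{\max}(1)=\tau$ whereas $\bar p=2/n$.

\subsection{Average consensus}

Suppose that $f_i(z)=\frac12\|z-b_i\|^2$, and let $\bar b$ be the mean of the $b_i$. Then $f_i^*(a)=\frac12\|a+b_i\|^2-\frac12\|b_i\|^2$, and $Au$ ranges over the matrices whose rows add up to zero. Hence $2(D(x_t)-D(x^*))=\sum_i\|(Ax_t)_i+b_i-\bar b\|^2$, and Theorem~\ref{thm:rate} bounds the second moment of the averaging error. The corresponding rate for standard randomized gossip is of order $\theta_{\rm gossip}=\lambda^+_{\min}/E$ \citep{boyd2006}.

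\begin{corollary}
\label{cor:gossip}
For average consensus with uniform sampling, Assumption~\ref{ass:resistance} implies $\theta\geq\sqrt{\theta_{\rm gossip}/(2c_2n)}$.
\end{corollary}

\subsection{Overall complexity}

For general objectives, the two theorems combine as follows.

\begin{corollary}
\label{cor:total}
Let Assumptions~\ref{ass:regular} and~\ref{ass:resistance} hold, and let $0<\epsilon<1$. After $k=\lceil\theta^{-1}\ln(\epsilon^{-1})\rceil$ iterations, the error in Theorem~\ref{thm:rate} is at most $C\epsilon$, and
\[
\EE[T_{\max}(k)]\leq\tau\left(9c_1^3\sqrt{c_2}\,\sqrt{\frac{\kappa}{\gamma}}\,\ln(\epsilon^{-1})+\log_2n+5\right).
\]
\end{corollary}

For $\epsilon\leq1/n$, this is $O((\tau_{\max}+\Delta_{\max})\sqrt{\kappa/\gamma}\,\ln(\epsilon^{-1}))$, the complexity of SSDA. Both corollaries are explicit versions of comparisons made by \citet{hendrikx2018}, and their derivation in Appendix~\ref{app:corollaries} follows the same lines.

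\section{Conclusion}

We proved the accelerated rate of ESDACD by comparing two quadratics at one point, and we bounded its execution time with one exponential potential. The first argument uses the network only through inequalities~\eqref{eq:lower} and~\eqref{eq:upper} and the identity $P\nabla D=\nabla D$. With $P=I$, it therefore also proves the rate of accelerated coordinate descent with arbitrary coordinate probabilities. With a single block, it proves the rate of Nesterov's method for strongly convex functions.

\appendix

\section{Proof of the time bound}
\label{app:time}

In this section, we prove Theorem~\ref{thm:time}. We replace the maximum by a sum of exponentials. This is a standard device, used for example to bound the height of a random binary search tree \citep[Section~12.4]{cormen2009}.

\begin{proof}
Let $Z_k=\sum_iz_i$, where $z_i=2^{T_i(k)/\tau}$, so that $Z_0=n$. If the next edge is $(i,j)$, then by~\eqref{eq:clock} each of the weights $z_i$ and $z_j$ is replaced by at most $2(z_i+z_j)$. Hence $Z_{k+1}\leq Z_k+3(z_i+z_j)$. Averaging over this edge, which is independent of the earlier ones, gives
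\[
\EE_k[Z_{k+1}]\leq Z_k+3\sum_ip_iz_i\leq(1+3\bar p)Z_k .
\]
By Jensen's inequality, $2^{\EE[T_{\max}(k)]/\tau}\leq\EE[Z_k]\leq n\,e^{3\bar pk}$. Taking logarithms ends the proof.
\end{proof}

\section{Proofs of the speed comparisons}
\label{app:corollaries}

With the parameters of Section~\ref{sec:performances}, we have $M_{ij}\leq2/\sigma_{\min}$. Assumption~\ref{ass:resistance} then gives
\begin{equation}
\label{eq:rate_bound}
\theta^2=\min_{ij}\frac{\sigma_Ap_{ij}^2}{M_{ij}R_{ij}}\geq\frac{\lambda^+_{\min}\,p_{\min}^2\,E}{2c_2\,\kappa\,n}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:gossip}]
Take $\kappa=1$ and $p_{\min}=1/E$ in~\eqref{eq:rate_bound}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
The error bound follows from $(1-\theta)^k\leq e^{-\theta k}\leq\epsilon$. The average degree is $2E/n$ and the average edge probability is $1/E$, so Assumption~\ref{ass:regular} gives
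\[
p_{\min}\geq\frac{1}{c_1E},\qquad \bar p\leq d_{\max}\,p_{\max}\leq\frac{2c_1^2}{n}.
\]
Moreover, $\lambda_{\max}(AA^T)\geq\operatorname{Tr}(AA^T)/n=2E/n$, so $\lambda^+_{\min}\geq2\gamma E/n$. Inserting these bounds in~\eqref{eq:rate_bound} yields $\theta^2\geq\gamma/(c_1^2c_2\kappa n^2)$, and therefore
\[
\frac{\bar p}{\theta}\leq2c_1^3\sqrt{c_2}\,\sqrt{\frac{\kappa}{\gamma}}.
\]
Since $\bar pk\leq(\bar p/\theta)\ln(\epsilon^{-1})+1$ and $3/\ln2<4.5$, Theorem~\ref{thm:time} gives the result.
\end{proof}

\section{Constants in the rate theorem}
\label{app:example}

This section shows that the two corrections described after Theorem~\ref{thm:rate} are necessary. Take two nodes joined by one edge, with $d=1$, $\mu_{12}=1$, $f_1(z)=\frac12(z-1)^2$ and $f_2(z)=\frac12z^2$. Then $D(u)=u^2+u$, $x^*=-\frac12$, $\sigma_A=M_{12}=2$ and $R_{12}=p_{12}=1$.

At $t=0$, the left-hand side in Theorem~\ref{thm:rate} equals $1$, whereas $r_0^2+2(D(x_0)-D(x^*))=\frac34$. The factor $\sigma_A$ in $C$ is thus needed. It is present in the later result of \citet[Theorem~5.2 and Corollary~5.3]{hendrikx2020}.

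Now keep $\theta^2=\sigma_Ap_{12}^2/(M_{12}R_{12})=1$, but compute $\eta_{12}$ from some $S^2>2$, so that $\theta\neq\sqrt{\sigma_A}/S$. One iteration gives $y_1=-\frac12(\frac12+S^{-2})$ and $v_1=-\frac12$, hence $x_1=-S^{-2}\neq x^*$. The bound $C(1-\theta)=0$ then fails, so $\theta$ and $\eta_{ij}$ must be computed from the same $S$.

\end{document}
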